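# Indefinite Kernel Network with $l^q$-Norm Regularization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

We consider the $l^q$-regularized kernel network, $1\le q\le2$, when the output has only a conditional moment of order $\nu>1$. The kernel may be indefinite and the marginal distribution is arbitrary. Already for $\nu=2$, our learning rate is faster than the one Qu and Sun obtained for bounded outputs. For $C^s$ kernels, a finite variance yields the same rate as any higher moment, for every $q$. Under a covering number condition alone, the rate has a phase transition at an explicit moment order depending on $q$, and we give a matching lower bound for capacity exponents $p\le1$. Clipping the outputs removes this transition.

## 1. Introduction

Let $\mathcal X\subset\mathbb R^n$ be compact, and let $\rho$ be a Borel probability measure on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, we wish to estimate $f_\rho(x)=\mathbb E(y\mid x)$. The error of an estimate $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_{\mathcal X}}$. If $y$ has a finite variance, this is the excess least squares risk $\mathcal E(f)-\mathcal E(f_\rho)$.

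Let $K$ be a continuous function on $\mathcal X\times\mathcal X$, not necessarily symmetric or positive semidefinite, and put $f_\alpha=\sum_{i=1}^m\alpha_iK(\cdot,x_i)$. For $1\le q\le2$ and $\eta>0$, the kernel network is $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where

$$\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m(y_i-f_\alpha(x_i))^2+\eta\|\alpha\|_{q,m}^q\Big\},\qquad \|\alpha\|_{q,m}^q=m^{q-1}\sum_{i=1}^m|\alpha_i|^q.\tag{1}$$

Covering number analyses of such schemes were developed in [1–4], and optimal rates for $q=2$ were obtained by operator methods in [5]. Qu and Sun [6] treat all $1\le q\le2$ with no regularity of $\rho_{\mathcal X}$. For bounded outputs, source exponent $\beta$ and capacity exponent $p$, their Theorem 2 gives the rate

$$m^{-t\min\{\beta,1\}},\qquad 0<t<\frac q{2+p}.\tag{2}$$

Unbounded outputs are allowed in [3], but moments of all orders are required there.

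With finitely many moments, least squares can behave differently. Han and Wellner [7] consider a uniformly bounded class containing $f_\rho$, with entropy exponent $p$, and noise independent of the input. With essentially $\nu$ moments they obtain the squared error $m^{-2/(2+p)}+m^{-(1-1/\nu)}$, so the usual rate is guaranteed for $\nu\ge1+2/p$. Kuchibhotla and Patra [8] allow heteroscedastic noise and reduce the number of moments under further conditions on local envelopes. For kernel ridge regression, which is linear in the outputs, optimal rates under heavy tails are proved in [9].

In this paper we determine the effect of heavy tails on (1), which is nonlinear for $q<2$. The main tool is a representation of each row of the kernel matrix through the other rows, obtained by averaging projections over random subsamples. It replaces any assumption on envelopes or eigenfunctions. To our knowledge, this representation and the resulting moment thresholds are new.

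## 2. Assumptions and Main Results

Let $\kappa=\sup|K|$ and $m\ge3$. In place of bounded outputs we assume that, for some $\nu>1$ and $M\ge1$,

$$\mathbb E(|y|^\nu\mid x)\le M^\nu\quad\text{almost surely}.\tag{3}$$

Let $L_Kg=\int K(\cdot,u)g(u)\,d\rho_{\mathcal X}(u)$. The operator $L_KL_K^*$ is the operator $L_{\tilde K}$ of [6], and we use the source condition of that paper:

$$f_\rho=(L_KL_K^*)^{\beta/2}g_\rho,\qquad g_\rho\in L^2_{\rho_{\mathcal X}},\quad\beta>0.\tag{4}$$

We write $b=\min\{\beta,1\}$.

**Definition 1.** Let $B_1$ be the set of functions $\sum_ja_jK(\cdot,u_j)$ with $u_j\in\mathcal X$ and $\sum_j|a_j|\le1$. Let $\mathcal N_2(B_1,\epsilon)$ be the supremum, over all empirical measures on $\mathcal X$, of its covering number at radius $\epsilon$ in the corresponding $L^2$ metric.

Both a capacity and a smoothness condition are imposed in [6]. We need only one of the following.

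* **(C)** For some $0<p<2$, $\log\mathcal N_2(B_1,\epsilon)\le c_p\epsilon^{-p}$ for all $\epsilon>0$. In this case put $\mu=1$.
* **(S)** $K$ is the restriction of a function in $C^s(Q\times Q)$, where $s>0$ and $Q\supset\mathcal X$ is a closed cube. In this case put $p=2n/(n+2s)$ and $\mu=0$.

The exponent in (S) is the one in the entropy estimates of [4, 10], and it never exceeds the exponent attached to $C^s$ kernels in [6]. Define $\omega$ and $\tilde p\in[p,2]$ by

$$\omega=\mu\Big(\frac1q-\frac12\Big),\qquad \frac1{\tilde p}=\max\Big\{\frac12,\ \frac1p-\omega\Big\}.\tag{5}$$

Put $\ell=1$ if $q>1$, and $\ell=\log^2m$ if $q=1$.

Constants $C,c>0$ may change from line to line. They depend only on $q,\nu,\beta,\kappa,M,\|g_\rho\|_\rho$ and the constants in (C) or (S). Constants $C_\delta$ may also depend on $\delta$.

**Theorem 2.** *Let $1\le q\le2$. Assume (3), (4), and either (C) or (S). Set*

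$$\Theta=\min\Big\{b,\ \frac{2b}{2b+p},\ \Big(1-\frac1\nu\Big)\frac{4b}{2b+\tilde p}\Big\},\tag{6}$$

*and take $\eta=\ell\,\tau^{(2-q)b+q}$ with $\tau=m^{-\Theta/(2b)}$. For $0<\delta<1$, with confidence $1-\delta$, every solution of (1) satisfies*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C_\delta\,m^{-\Theta}\big(\ell+m^{\Theta/b-1}\log^3m\big).\tag{7}$$

The last factor is at most $2\log^3m$, and it is bounded if $q>1$ and $\Theta<b$. Neither the outputs nor the estimator are truncated.

**Corollary 3.** *In Theorem 2 the following hold.*

1. *If $\nu\ge2$, then $\Theta\ge qb/(2+p)$, with strict inequality unless $q=2$ and $\beta\ge1$. Thus (7) is faster than every rate in (2).*
2. *Under (S) with $\nu\ge2$, we have $\Theta=\min\{b,2b/(2b+p)\}$ for every $q$. For $\beta\ge1$ the rate is $\ell\,m^{-(n+2s)/(2n+2s)}$.*
3. *Under (C) with $2b+p\ge2$, we have $\Theta=2b/(2b+p)$ if and only if*
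$$\nu\ge\nu_*:=\frac{4b+2p}{2b+2p-\tilde p}.$$

*Proof.* We have $q\tilde p\le2p$. For $p\ge q$ this follows from $\tilde p\le2$, and for $p<q$ from $1-p\omega\ge q/2$. If $\nu\ge2$, then $\Theta\ge\min\{b,2b/(2b+\tilde p)\}$. Since $q(2b+\tilde p)\le2qb+2p\le2(2+p)$, part 1 follows. Parts 2 and 3 follow by comparing the terms of (6). ∎

For example, let $\beta=1$ and $p=1/2$. The rate $m^{-4/5}$ is reached with $15/7$ moments for $q=1$ (up to the factor $\ell$), and with two moments for $q=2$. The general bound of [7] asks for five moments. For $q=1$, (2) stays short of $m^{-2/5}$ even for bounded outputs.

The next theorem shows that (6) is the exact worst-case exponent when $p\le1$. Let $\mathcal P$ be the class of pairs $(K,\rho)$ on $\mathcal X=[0,1]^n$ that satisfy (3), (4) and (C), with $\kappa,M,c_p,\|g_\rho\|_\rho$ bounded by a fixed, sufficiently large number. The bound (7) is uniform over $\mathcal P$.

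**Theorem 4.** *Let $0<p\le1$, $\nu>1$ and $1\le q\le2$, and suppose that $\beta\le1$ or $q<2$. For every large $m$ there is $(K,\rho)\in\mathcal P$ such that, with probability at least $c$, all solutions of (1), for all $\eta>0$, satisfy*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,m^{-\Theta}.$$

The loss below $\nu_*$ is caused by the algorithm and can be repaired. Write $[y]_T=\max\{-T,\min\{y,T\}\}$ and

$$\vartheta=\min\Big\{\frac12,1-\frac1\nu\Big\},\qquad\Theta^*=\min\Big\{b,\frac{2b\vartheta}{b+p\vartheta}\Big\}.$$

**Theorem 5.** *Let $0<p<2$, $\nu>1$ and $1\le q\le2$.*

1. *Theorem 2 remains true with $\Theta^*$ in place of $\Theta$ if each $y_i$ in (1) is replaced by $[y_i]_{T_0}$, where $T_0=(m\tau^p)^{1/\nu}$.*
2. *Let $\beta\le1$ and let $m$ be large. Every estimator has error at least $c\,m^{-2b\vartheta/(b+p\vartheta)}$, with probability at least $c$, for some pair in $\mathcal P$. For estimators of the form $f_\alpha$, the same holds with $c\,m^{-\Theta^*}$. If $p=2n/(n+2s)$, the kernels can be taken with uniformly bounded $C^s$ norms.*

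In particular, the exponent $2b/(2b+p)$ in Corollary 3 is minimax for $\beta\le1$ and $\nu\ge2$.

The examples in the lower bounds depend on $m$, though their constants do not. We do not claim that the third term of (6) is sharp for $p>1$. Nor do we claim optimality for $q=2$ and $\beta>1$, where faster rates hold under the assumptions of [5].

## 3. Sample Error Bounds for Bounded Noise

In this section $x_1,\dots,x_m$ are fixed. We write $\langle v,f\rangle_m=\frac1m\sum_iv_if(x_i)$, with associated norm $\|\cdot\|_m$. The symbols $|\cdot|_2$ and $|\cdot|_\infty$ denote unnormalized vector norms. Note that $\sum_i|\alpha_i|\le\|\alpha\|_{q,m}\le\|\alpha\|_{2,m}$.

For $0<\tau\le1$, the sample error is governed by the seminorm

$$\Gamma(v)=\sup_{\alpha\ne0}\frac{|\langle v,f_\alpha\rangle_m|}{\|f_\alpha\|_m+\tau\|\alpha\|_{q,m}}\le|v|_\infty,\qquad v\in\mathbb R^m.\tag{8}$$

We begin with an estimate on an arbitrary subsample. The volume argument used under (C) is that of Li and Siegel [11].

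**Lemma 6.** *Let $t_1,\dots,t_N\in\mathcal X$, with repetitions allowed, and put $k_u=(K(t_i,u))_{i=1}^N$. There is an orthogonal projection $P$ of $\mathbb R^N$ with $\operatorname{tr}P\ge N/4$ such that, for all $u\in\mathcal X$,*
$$|Pk_u|_2\le CN^{1-1/p},\qquad|Pk_u|_\infty\le CN^{(1+\mu)/2-1/p}.$$

*Proof.* For $N$ below any fixed constant, take $P=I$.

Assume (C), and let $j=\lfloor N/2\rfloor$. Choose $u_1,\dots,u_j$ successively so that the distance $d_i$ from $k_{u_i}$ to the span of its predecessors is maximal. Then $d_1\ge\dots\ge d_j$. Let $V$ be the span of these vectors and let $P$ project onto $V^\perp$. Then $\operatorname{tr}P\ge N/2$ and $|Pk_u|_2\le d_j$ for all $u$.

If $d_j>0$, the absolutely convex hull of the $k_{u_i}$ has $j$-dimensional volume $2^j\prod_i d_i/j!\ge(2d_j/j)^j$. By (C), it is covered by at most $e^{c_pj}$ Euclidean balls of radius $\sqrt N j^{-1/p}$. Each ball meets $V$ in volume at most $(C\sqrt{N/j}\,j^{-1/p})^j$. Hence $d_j\le CN^{1-1/p}$, which gives both bounds.

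Assume (S), and let $d$ be the dimension of the polynomials of degree at most $\lfloor s\rfloor$ on $\mathbb R^n$. Partition $Q$ into $\lfloor(N/(4d))^{1/n}\rfloor^n$ congruent cubes. In each cube arrange the points in groups of $2d$, leaving fewer than $2d$ over. At least $N/2$ points are then grouped.

Let $P$ vanish on the leftover coordinates. On each group, let it project onto the orthogonal complement of the vectors of polynomial values. Then $\operatorname{tr}P\ge N/4$. Taylor's formula for $K(\cdot,u)$ gives $|Pk_u|_\infty\le CN^{-s/n}=CN^{1/2-1/p}$, which again gives both bounds. ∎

Averaging these projections gives the representation announced in the introduction.

**Lemma 7.** *For real $N\ge1$ and $r\ge2$, there are numbers $h_{ij}$ and functions $e_i$ such that*
$$K(x_i,u)=\sum_{j=1}^mh_{ij}K(x_j,u)+e_i(u),\qquad 1\le i\le m,\quad u\in\mathcal X.\tag{9}$$
*Moreover, for $v\in\{2,r\}$ and all $u$, with $C$ independent of $r$,*
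$$\sum_{i,j}h_{ij}^2\le CrN,\qquad\sum_i|e_i(u)|^v\le C^vm\,N^{v(1/2-1/p)+\mu(v/2-1)}.\tag{10}$$

*Proof.* Let $I\subset\{1,\dots,m\}$ have $m'\ge1$ elements, and let $N'\ge1$ be an integer. We first obtain (9) for $i$ in a set $G\subset I$ with $|G|\ge m'/8$, together with

$$\sum_{i\in G}\sum_jh_{ij}^2\le128(N'-1),\qquad\sum_{i\in G}e_i(u)^2\le Cm'N'^{\,1-2/p},\qquad|e_i(u)|\le CN'^{\,(1+\mu)/2-1/p}.\tag{11}$$

If $N'>m'$, take $G=I$, $h_{ij}=\mathbf 1_{\{i=j\}}$ and $e_i=0$.

Otherwise, let $S$ be a uniformly random subset of $I$ of size $N'$. Let $P^S$ be the projection of Lemma 6 for $(x_i)_{i\in S}$, extended by zero to an $m\times m$ matrix. Put $\gamma_i=\mathbb E(P^S_{ii}\mid i\in S)\in[0,1]$. Then
$$\frac{N'}{m'}\sum_{i\in I}\gamma_i=\mathbb E\operatorname{tr}P^S\ge\frac{N'}4,$$
so $G=\{i\in I:\gamma_i\ge1/8\}$ has at least $m'/8$ elements. For $i\in G$ set $h_{ii}=0$ and

$$h_{ij}=-\gamma_i^{-1}\mathbb E(P^S_{ij}\mid i\in S)\quad(j\ne i),\qquad e_i(u)=\gamma_i^{-1}\mathbb E\Big(\sum_jP^S_{ij}K(x_j,u)\,\Big|\,i\in S\Big).$$

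Then (9) holds, and the last bound in (11) follows from Lemma 6. By Jensen's inequality,
$$\sum_{i\in G}e_i(u)^2\le64\,\frac{m'}{N'}\,\mathbb E\big|P^S(K(x_j,u))_j\big|_2^2,$$
which gives the middle bound.

For the first bound, all $h_{ij}$ vanish if $N'=1$. If $N'\ge2$, we use that $P^S_{ij}=0$ unless $j\in S$. The Cauchy–Schwarz inequality gives
$$h_{ij}^2\le64\,\frac{N'-1}{m'-1}\,\mathbb E\big((P^S_{ij})^2\mid i\in S\big).$$
Since $\sum_j(P_{ij}^S)^2=P^S_{ii}\le1$, summation proves (11).

Now start with $I_0=\{1,\dots,m\}$. At step $l\ge0$, apply the construction to $I_l$ with $N_l=\lceil N\theta^l\rceil$, where $\theta=(15/16)^{p/r}$. Remove the resulting set $G_l$ to obtain $I_{l+1}$. Since $|I_l|\le(7/8)^lm$, every index is eventually treated.

The first bound in (10) follows from $\sum_l(N_l-1)\le N/(1-\theta)\le CrN$. For the second, (11) and $N\theta^l\le N_l\le2N$ give
$$\sum_{i\in G_l}|e_i(u)|^v\le C^v\Big(\frac78\theta^{-v/p}\Big)^lm\,N^{v(1/2-1/p)+\mu(v/2-1)}.$$
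As $\frac78\theta^{-v/p}\le\frac{14}{15}$, we may sum over $l$. ∎

In the next estimate, $k$ plays the role of the number of noise variables that have size about $T$.

**Proposition 8.** *Let $\zeta_1,\dots,\zeta_m$ be independent and centered, with $|\zeta_i|\le CT$ and $\mathbb E\zeta_i^2\le CT^2k/m$, where $k\ge1$. Put $N_*=\tau^{-p}$. Then*

$$\mathbb E\,\Gamma(\zeta)\le C\sqrt\ell\;\frac Tm\times\begin{cases}\sqrt{kN_*},&k\ge N_*,\\[2pt] \tau^{-\tilde p/2}\,k^{1-\tilde p/(2p)},&k\le N_*.\end{cases}\tag{12}$$

*Proof.* Take $r=q/(q-1)$ if $q>1$, and $r=2\log m$ if $q=1$. Thus $2\le r\le C\sqrt\ell$. Apply Lemma 7 with $N$ to be chosen, and put
$$U_j=\sum_i\zeta_ih_{ij},\qquad W_j=\sum_i\zeta_ie_i(x_j).$$
By (9), $m\langle\zeta,f_\alpha\rangle_m=\sum_jU_jf_\alpha(x_j)+\sum_j\alpha_jW_j$. Hölder's inequality gives

$$m|\langle\zeta,f_\alpha\rangle_m|\le\sqrt m\,|U|_2\|f_\alpha\|_m+2\|\alpha\|_{q,m}\Big(\frac1m\sum_j|W_j|^r\Big)^{1/r},$$

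where for $q=1$ we used $m^{1/r}\le2$.

By (10), $\sqrt m\,\mathbb E|U|_2\le CT\sqrt{rkN}$. For $W_j$ we use Rosenthal's inequality [12]: independent centered variables $Z_i$ satisfy
$$\Big\|\sum_i Z_i\Big\|_{L^r}\le Cr\Big\{\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|Z_i|^r\Big)^{1/r}\Big\},\qquad r\ge2,$$
with an absolute constant $C$. Together with (10), it yields
$$\|W_j\|_{L^r}\le CrT\sqrt k\,N^{1/2-1/p}\big\{1+(N^\mu/k)^{1/2-1/r}\big\}.$$
Since $k\ge1$ and $1/2-1/r\le1/q-1/2$, we obtain

$$\mathbb E\,\Gamma(\zeta)\le C\sqrt\ell\,\frac{T\sqrt{kN}}m\Big[1+\tau^{-1}N^{-1/p}\big\{1+(N/k)^\omega\big\}\Big].$$

It remains to choose $N$.

* If $k\ge N_*$, take $N=N_*$. The square bracket is at most $3$.
* If $k\le N_*$ and $\tilde p<2$, take $N=(\tau k^\omega)^{-\tilde p}$. Then $N\ge k$, the bracket is at most $3$, and $\sqrt{kN}=\tau^{-\tilde p/2}k^{1-\tilde p/(2p)}$.
* If $k\le N_*$ and $\tilde p=2$, take $N=k$. The bracket is at most $3\tau^{-1}k^{-1/p}$.

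Each case gives (12). ∎

## 4. Refined Error Bound by Dyadic Truncation

We now split the noise according to its size, as is customary for multiplier inequalities [7, 13]. Proposition 8 lets each level use its own subsample size $N$. Throughout this section $m^{-1/2}\le\tau\le1$, so that $1\le N_*\le m^{p/2}$.

**Proposition 9.** *Let $T_0=(m/N_*)^{1/\nu}$, $\xi_i=y_i-f_\rho(x_i)$ and $\bar\xi_i=[y_i]_{T_0}-f_\rho(x_i)$. Each of the following holds with confidence $1-\delta$:*

$$\Gamma(\bar\xi)\le C_\delta\sqrt\ell\,(m\tau^p)^{-\vartheta},\tag{13}$$

$$\Gamma(\xi)\le C_\delta\sqrt\ell\,\big\{(m\tau^p)^{-1/2}+m^{1/\nu-1}\tau^{-\tilde p/2}\big\}.\tag{14}$$

*Proof.* Condition on the inputs. By (3), for every $T>0$,

$$\mathbb P(|y_i|>T)\le M^\nu T^{-\nu},\qquad|\mathbb E[y_i]_T-f_\rho(x_i)|\le M^\nu T^{1-\nu}.\tag{15}$$

Let $\zeta^{(0)}_i=[y_i]_{T_0}-\mathbb E[y_i]_{T_0}$. If $\nu\ge2$, its variance is at most $M^2$, and (12) applies with $T=T_0$ and $k=m/T_0^2\ge N_*$. If $\nu<2$, its variance is at most $M^\nu T_0^{2-\nu}$, and (12) applies with $k=N_*$. In both cases

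$$\mathbb E\,\Gamma(\zeta^{(0)})\le C\sqrt\ell\,(N_*/m)^\vartheta.\tag{16}$$

Also $T_0^{1-\nu}\le(N_*/m)^\vartheta$. Hence (8), (15) and Markov's inequality prove (13).

For (14), let $T_j=2^jT_0$, and let $J$ be the first index with $T_J\ge M(2m/\delta)^{1/\nu}$. For $1\le j\le J$, let $\zeta_i^{(j)}$ be $[y_i]_{T_j}-[y_i]_{T_{j-1}}$ minus its mean. With probability at least $1-\delta/2$, all $|y_i|\le T_J$. On that event, by (8) and (15),

$$\Gamma(\xi)\le\Gamma\Big(\sum_{j=0}^J\zeta^{(j)}\Big)+Cm^{1/\nu-1}.$$

By Markov's inequality, it suffices to bound the expectation of the first term by the right side of (14).

If $\nu=2$ and $\tilde p=p$, this follows by applying (12) once to the whole sum, with $T=T_J$ and $k=1$. We exclude this case from now on.

By (15), estimate (12) applies to $\zeta^{(j)}$ with $T=T_j$ and $k_j=\max\{1,mT_j^{-\nu}\}\le N_*$. The levels with $T_j>m^{1/\nu}$ have $k_j=1$ and contribute at most $C_\delta\sqrt\ell\,m^{1/\nu-1}\tau^{-\tilde p/2}$ in total. Each other level $j\ge1$ contributes at most $C\sqrt\ell\,a(k_j)$, where

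$$a(k)=m^{1/\nu-1}\tau^{-\tilde p/2}k^\chi,\qquad\chi=1-\frac1\nu-\frac{\tilde p}{2p}.$$

These $k_j$ form a geometric sequence in $[1,N_*]$, and $a(N_*)=(N_*/m)^{1-1/\nu}$.

If $\chi\ne0$, then $\sum_j a(k_j)\le C(a(1)+a(N_*))$. If $\chi=0$, then $\nu>2$, because $\tilde p\ge p$ and the case $\nu=2$, $\tilde p=p$ is excluded. Since $N_*/m\le m^{p/2-1}$, we then have
$$\sum_j a(k_j)\le C(N_*/m)^{1-1/\nu}\log m\le C(N_*/m)^{1/2}.$$

With (16), the total is at most $C_\delta\sqrt\ell\,\{(N_*/m)^\vartheta+a(1)\}$. For $\nu\ge2$ this is (14). For $\nu<2$ we use in addition that $(N_*/m)^\vartheta\le a(1)$. ∎

As in the stepping stone arguments of [3, 6], we compare $f_{\mathbf z}$ with another network on the same centers. A Monte Carlo approximation is enough here.

**Lemma 10.** *There is $\alpha^\circ$, depending only on the inputs, such that with confidence $1-\delta$,*
$$\|f_{\alpha^\circ}-f_\rho\|_m+\|f_{\alpha^\circ}-f_\rho\|_\rho+\tau\|\alpha^\circ\|_{q,m}\le C_\delta\tau^b.$$

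*Proof.* Let $L_K\psi_j=\sigma_j\phi_j$ be a singular system, so that $0<\sigma_j\le\kappa$. Put
$$g=\sum_{\sigma_j>\tau}\sigma_j^{\beta-1}\langle g_\rho,\phi_j\rangle_\rho\,\psi_j.$$
By (4), $\|g\|_\rho\le C\tau^{b-1}$ and $\|L_Kg-f_\rho\|_\rho\le C\tau^b$. Take $\alpha_i^\circ=g(x_i)/m$. Then $\mathbb E\|\alpha^\circ\|_{2,m}^2=\|g\|_\rho^2$ and $\mathbb E\|L_Kg-f_\rho\|_m^2\le C\tau^{2b}$.

We have
$$f_{\alpha^\circ}(x)-L_Kg(x)=\frac1m\sum_i\{g(x_i)K(x,x_i)-L_Kg(x)\}.$$
For fixed $x$ the summands are independent and centered, so the second moment is at most $\kappa^2\|g\|_\rho^2/m$. For $x=x_j$ the same holds for the summands with $i\ne j$, conditionally on $x_j$. The remaining summand adds at most $4\kappa^2\|g\|_\rho^2/m^2$. Since $\|g\|_\rho^2/m\le C\tau^{2b}$, Markov's inequality completes the proof. ∎

**Lemma 11.** *With confidence $1-\delta$, all $f\in B_1$ satisfy*
$$\|f\|_\rho^2\le2\|f\|_m^2+C_\delta\,\frac{\log^3m}{m}.$$

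*Proof.* Apply [14, Theorem 1] to the squared loss with zero labels. For a class bounded by $\kappa$ with worst-case Rademacher complexity $\mathcal R_m$, it gives, uniformly over the class and with confidence $1-\delta$,
$$\|f\|_\rho^2\le2\|f\|_m^2+C\big\{\mathcal R_m^2\log^3m+\kappa^2m^{-1}\log(2/\delta)\big\}.$$
Under (C), Dudley's entropy integral gives $\mathcal R_m\le Cm^{-1/2}$ for $B_1$. The same holds under (S), since (S) implies (C) with some exponent less than $2$ by [1]. ∎

*Proof of Theorem 2 and Theorem 5(1).* Put $\varepsilon=\tau^b$, so that $\eta=\ell\varepsilon^{2-q}\tau^q$. The three terms of (6) give, respectively,
$$\tau\ge m^{-1/2},\qquad(m\tau^p)^{-1/2}\le\varepsilon,\qquad m^{1/\nu-1}\tau^{-\tilde p/2}\le\varepsilon.$$
Work on the intersection of the events of (14), Lemma 10 and Lemma 11, each taken with $\delta/3$. There $\Gamma(\xi)\le C_\delta\sqrt\ell\,\varepsilon$.

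Comparing the objective (1) at $\alpha_{\mathbf z}$ and at $\alpha^\circ$ gives
$$\|f_{\mathbf z}-f_\rho\|_m^2+\eta\|\alpha_{\mathbf z}\|_{q,m}^q\le\|f_{\alpha^\circ}-f_\rho\|_m^2+\eta\|\alpha^\circ\|_{q,m}^q+2\langle\xi,f_{\mathbf z}-f_{\alpha^\circ}\rangle_m.$$
Set $u=\|f_{\mathbf z}-f_\rho\|_m/\varepsilon$ and $v=\tau\|\alpha_{\mathbf z}\|_{q,m}/\varepsilon$. Dividing by $\varepsilon^2$ and using (8), we obtain
$$u^2+\ell v^q\le C_\delta\ell+C_\delta\sqrt\ell\,(1+u+v).$$
If $q>1$, Young's inequality gives $u+v\le C_\delta$. If $q=1$ and $m\ge m_0(\delta)$, then $C_\delta\sqrt\ell\le\ell/2$. Hence $u^2\le C_\delta\ell$ and $v\le C_\delta$.

In both cases $f_{\mathbf z}-f_{\alpha^\circ}\in C_\delta(\varepsilon/\tau)B_1$. Lemmas 10 and 11 therefore yield
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C_\delta\varepsilon^2\Big(\ell+\frac{\log^3m}{m\tau^2}\Big),$$
which is (7).

If $q=1$ and $m<m_0(\delta)$, comparison with $\alpha=0$ gives $\|f_{\mathbf z}\|_\infty\le\kappa\max_iy_i^2/\eta$. By (15) this is at most $C_\delta$ with confidence $1-\delta$, so (7) holds after enlarging the constant.

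For Theorem 5(1), the choice $\tau=m^{-\Theta^*/(2b)}$ gives $\tau\ge m^{-1/2}$ and $(m\tau^p)^{-\vartheta}\le\varepsilon$. The same argument applies with $\bar\xi$ and (13) in place of $\xi$ and (14). ∎

## 5. Lower Bounds

Take finitely many points $t_i\in[0,1]^n$ and smooth functions $0\le\varphi_i\le1$ with disjoint supports and $\varphi_i(t_i)=1$. A matrix $A$ defines the kernel
$$K_A(x,u)=\sum_{i,j}A_{ij}\varphi_i(x)\varphi_j(u).$$
Whenever we use such a kernel, the marginal is supported on the $t_i$.

**Lemma 12.** *Let $A$ be a $D\times D$ matrix. Then $K_A$ satisfies (C), with $c_p$ independent of $D$, if either (a) all $|A_{ij}|\le D^{1/2-1/p}$, or (b) $p\le1$ and $A=D^{1-1/p}I$.*

*Proof.* Write $\epsilon=vD^{-1/p}$, so that $\epsilon^{-p}=Dv^{-p}$. First let $v\ge1$.

In case (a), one ball suffices if $v^2\ge D$. Otherwise, Maurey's sampling argument approximates each element of $B_1$ within $\epsilon$ by an average of $k=\lceil D/v^2\rceil$ signed columns or zeros. The logarithm of the number of such averages is at most
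$$\log\binom{2D+k}{k}\le CDv^{-2}\log(2+v)\le CDv^{-p}.$$

In case (b), the elements of $B_1$ are $\sum_i a_i\varphi_i$ with $\sum_i|a_i|\le D^{1-1/p}$. Every squared empirical norm has the form $\sum_i w_ia_i^2$ with $w_i\ge0$ and $\sum_i w_i\le1$. The sequence $(a_i)$ is a difference of two nondecreasing sequences in $[0,2D^{1-1/p}]$. Monotone functions with values in $[0,1]$ have $L^2$ entropy at most $C/\epsilon$ for every probability measure [13, Theorem 2.7.5]. This gives the bound $CD/v\le CDv^{-p}$.

For $v<1$, start in either case from the covering at $v=1$. Since $B_1$ spans at most $D$ dimensions, each ball can be refined into $(3/v)^D$ balls of radius $\epsilon$. The entropy is at most $CD+D\log(3/v)\le CDv^{-p}$. ∎

*Proof of Theorem 5(2).* Let $D$ be a power of $2^n$, and let $\rho_{\mathcal X}$ be uniform on a regular grid of $D$ points. Take the $\varphi_i$ to be translates of a fixed bump rescaled by $D^{-1/n}$, and let $A$ be $D^{1/2-1/p}$ times a Hadamard matrix. Lemma 12 gives (C). If $p=2n/(n+2s)$, then $\|K_A\|_{C^s}\le CD^{1/2-1/p+s/n}=C$.

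Here $L_KL_K^*=D^{-2/p}I$. Thus every function bounded by $\varepsilon=D^{-\beta/p}$ satisfies (4) with $\|g_\rho\|_\rho\le1$. For $\sigma\in\{0,1\}^D$, define the law of $y$ at $t_i$ as follows.

* If $\nu\ge2$, let $y=\pm1$ with mean $\varepsilon\sigma_i/2$.
* If $\nu<2$, let $y=T$ with probability $\sigma_iT^{-\nu}/2$ and $y=0$ otherwise, where $T^{1-\nu}=\varepsilon$. This is the usual two-point example for heavy-tailed means; compare [15].

In both cases (3) holds and $f_\rho(t_i)=\varepsilon\sigma_i/2$. Consider two vectors $\sigma$ that differ in one coordinate. In the first case, the Kullback–Leibler divergence between the sample laws is at most $Cm\varepsilon^2/D$. In the second, their total variation distance is at most $m\varepsilon^{\nu/(\nu-1)}/D$.

Choose the smallest admissible $D$ for which $m\varepsilon^{1/\vartheta}/D$ is below a small constant. Then the total variation distance is at most $1/2$ in both cases, and $\varepsilon^2\asymp m^{-2\beta\vartheta/(\beta+p\vartheta)}$.

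Round an estimator at each $t_i$ to the nearer of $0$ and $\varepsilon/2$. By Assouad's lemma [16, Theorem 2.12], for some $\sigma$ the expected number of wrong coordinates is at least $D/4$. With probability at least $1/8$ there are at least $D/8$ of them, and the error is then at least $c\varepsilon^2$.

It remains to prove the bound $m^{-\beta}$ for estimators $f_\alpha$. Let $K(x,u)=u_1$, the first coordinate of $u$. Give mass $1/m$ to $(1,0,\dots,0)$ and the remaining mass to the origin, and let $y=m^{-\beta/2}$. Since $L_KL_K^*1=1/m$, condition (4) holds with $g_\rho=1$. With probability at least $1/4$, all inputs are at the origin. Then every $f_\alpha$ vanishes, and the error is $m^{-\beta}$. ∎

In the last proof, one block of the kernel makes small values of $\eta$ fail, and another makes large values fail. The idea of defeating least squares by one extreme observation also underlies the lower bound of [7].

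*Proof of Theorem 4.* If $\Theta=b$, then $\beta<1$, and the last example proves the claim. So suppose that $\Theta$ equals the second or third term of (6). Put
$$\tau=m^{-\Theta/(2b)},\qquad\varepsilon=\tau^b,\qquad\lambda=\eta\,\varepsilon^{q-2}\tau^{-q}.$$
We must show that the error is at least $c\varepsilon^2$ for every $\lambda>0$.

Use two *signal* points of mass $1/4$ each and $D$ *noise* points of mass $1/(2D)$ each. Let $A=A_0\oplus D^{1-1/p}I$, where $A_0$ is a $2\times2$ matrix with entries bounded by $2$. Condition (C) follows from Lemma 12, because $A_0$ only adds a bounded two-dimensional set to $B_1$. We take $y=f_\rho$ at the signal points and $f_\rho=0$ at the noise points.

Problem (1) separates over the blocks. If a point has empirical mass $w>0$ and its coefficients sum to $a$, their least possible penalty is $\eta w^{1-q}|a|^q$.

**Small $\lambda$.** At a noise point with empirical mass $w$ and mean output $\bar y$, the fitted value $v$ minimizes
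$$(v-\bar y)^2+\eta\,(wD^{1-1/p})^{-q}|v|^q.$$
Comparing with $v=\bar y$, we see that when $w\asymp1/D$,

$$\eta D^{q/p}|\bar y|^{q-2}\le c\quad\Longrightarrow\quad|v|\ge|\bar y|/2.\tag{17}$$

Suppose that $\Theta$ is the second term of (6). Take $D=\lceil\tau^{-p}\rceil$, so that $D/m\asymp\varepsilon^2\to0$, and let $y$ be a symmetric random sign at the noise points. By the Chebyshev and Paley–Zygmund inequalities, each noise point has $w\asymp1/D$ and $|\bar y|\ge c\varepsilon$ with probability at least $c$. Hence, with probability bounded below, a fixed fraction of the noise points have both properties. At these points $\eta D^{q/p}|\bar y|^{q-2}\le C\lambda$. For small $\lambda$, (17) gives an error of at least $c\varepsilon^2$.

Suppose that $\Theta$ is the third term. Since $p\le1$, we have $1/\tilde p=1/p+1/2-1/q$. Take $D=\lceil\tau^{-\tilde p}\rceil\le m$, so that $\varepsilon\asymp m^{1/\nu-1}\sqrt D$. At the noise points, let $y=\pm m^{1/\nu}$ with probability $1/(2m)$ each, and $y=0$ otherwise. Then (3) holds.

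With probability at least $1/4$, exactly one output at the noise points is nonzero. Given this, the number of observations at its point is one plus a binomial variable with mean of order $m/D$. With conditional probability at least $1/2$, that point therefore has $w\asymp1/D$ and $|\bar y|\asymp\varepsilon\sqrt D$. Consequently
$$\eta D^{q/p}|\bar y|^{q-2}\asymp\eta\,\varepsilon^{q-2}D^{q/\tilde p}\asymp\lambda.$$
For small $\lambda$, (17) gives an error of at least $\bar y^2/(8D)\ge c\varepsilon^2$.

In both cases there are a constant $c_0>0$ and an event of probability at least $c$ on which the claim holds for all $\lambda\le c_0$.

**Large $\lambda$.** Let $\lambda\ge c_0$. With probability tending to one, the empirical masses $w_1,w_2$ of the signal points are within a prescribed small constant $c_1$ of $1/4$. We work on this event.

If $\beta\le1$, take $A_0=\tau I$ and $f_\rho=\varepsilon$ at both signal points. Then (4) holds with $\|g_\rho\|_\rho\le4$. The fitted value at the first point is $\varepsilon v$, where $v\in[0,1]$ minimizes $(v-1)^2+\lambda w_1^{-q}|v|^q$. Either $v\le1/2$, or
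$$2(1-v)=q\lambda w_1^{-q}v^{q-1}\ge c_0/2.$$
In both cases the error is at least $c\varepsilon^2$.

If $\beta>1$ and $q<2$, then $\varepsilon=\tau$ and $\lambda=\eta/\tau^2$. Take
$$A_0=\begin{pmatrix}1&2\\2\tau&-\tau\end{pmatrix},$$
and let $f_\rho$ have the values $1$ and $0$ at the signal points. On this block $L_KL_K^*=\frac5{16}\operatorname{diag}(1,\tau^2)$. Hence (4) holds with $\|g_\rho\|_\rho\le(16/5)^{\beta/2}$.

Let $a_1,a_2$ be the coefficient sums at the signal points. The residuals there are $d_1=1-a_1-2a_2$ and $d_2=-\tau(2a_1-a_2)$. The claim holds if $|d_1|>c_1$ or $|d_2|>c_1\tau$. Otherwise, $a_1$ and $a_2$ are within $c_1$ of $1/5$ and $2/5$. Differentiating
$$w_1d_1^2+w_2d_2^2+\eta\big(w_1^{1-q}a_1^q+w_2^{1-q}a_2^q\big)$$
in $a_1$ and $a_2$, and eliminating $d_1$, gives
$$10\,\tau w_2d_2=q\eta\big\{2(a_1/w_1)^{q-1}-(a_2/w_2)^{q-1}\big\}.$$
As $c_1\to0$, the expression in braces tends to $(4/5)^{q-1}(2-2^{q-1})>0$. For small $c_1$ we therefore have $|d_2|\ge c\lambda\tau\ge cc_0\varepsilon$, and the error is again at least $c\varepsilon^2$.

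Intersecting the events for small and large $\lambda$ completes the proof. ∎
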